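# The Evaluation Cost of Learning with Multiple Similarity Functions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Similarity functions such as alignment scores let a learner use domain knowledge without constructing a kernel, but they can be expensive to compute. Balcan, Blum and Srebro [2] gave a sufficient condition for learning with one such function, called $(\epsilon,\gamma,\tau)$-goodness. Here $\gamma$ is a margin, $\epsilon$ is the mass of examples that may violate it, and $\tau$ is the mass of the points against which it is measured. In [3] they showed that it is enough for an unknown convex combination of $n$ functions to be good. Their method pays only a factor $\log n$ in labeled examples, but it pays a factor $n$ in running time: at constant error it makes $\tilde O(n/(\tau\gamma^4))$ similarity evaluations. Such costs have been studied for a single kernel [7] and for generic linear problems [8, 12], but to our knowledge neither a better bound nor a matching lower bound was known for multiple similarity functions.

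In this note we determine the number of evaluations needed, up to logarithmic factors, when the target error is a small constant and $\epsilon,\gamma,\tau$ are below suitable constants. It is
$$\frac{1+n\gamma^2+n\epsilon^3}{\tau\gamma^4}.$$
Thus (a) for every fixed $\epsilon>0$ the method of [3] is essentially optimal, (b) as $\epsilon$ decreases it can be improved by a factor of up to $1/\gamma^2$, and (c) margin violations begin to raise the cost of an additional function at $\epsilon\approx\gamma^{2/3}$. For the hinge-loss version of goodness the term $n\epsilon^3$ disappears. The lower bounds are unconditional and allow adaptive learners. The matching algorithm takes polynomial time for hinge loss, and otherwise uses exhaustive search between evaluations.

## 2 Good Similarity Functions and Their Cost

A learning problem is a distribution $P$ over examples $(x,\ell)$ with $\ell\in\{-1,1\}$. Informally, a similarity function is good if a similarity-weighted vote of some unknown set of representative points predicts most labels with a margin.

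**Definition 1 ([2, 3])** *Let $K:X\times X\to[-1,1]$. For a possibly probabilistic set $R$, put $g(x)=\mathbf E_{(x',\ell')\sim P}[\ell'K(x,x')\mid x'\in R]$. Then $K$ is **$(\epsilon,\gamma,\tau)$-good** if some $R$ with $\Pr[R]\ge\tau$ has $\Pr[\ell g(x)<\gamma]\le\epsilon$. It is **good in hinge loss** if the last condition is replaced by $\mathbf E[1-\ell g(x)/\gamma]_+\le\epsilon$.*

We fix a target error $\eta\in(0,1/10]$ throughout. A learner knows $n,\epsilon,\gamma,\tau$, and may draw any number of labeled and unlabeled examples bounded in terms of these parameters. Its only access to $K_1,\dots,K_n$ is to request values $K_i(x,x')$. Its *cost* is the worst-case number of requests made in training and then classifying one point.

**Definition 2** *$Q$ is the least cost of a learner that has error at most $\eta$, with probability at least $9/10$, whenever some convex combination of $K_1,\dots,K_n$ is $(\epsilon,\gamma,\tau)$-good. $Q_{\rm hinge}$ is defined in the same way for goodness in hinge loss.*

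A tilde hides powers of $\log(n/(\tau\gamma))$, and constants may depend on $\eta$. Theorem 4 of [3] maps each example to its similarities, under all $n$ functions, to $\tilde O(1/(\tau\gamma^2))$ random landmarks. A separator of large $L_1$ margin is then learned from $\tilde O(1/\gamma^2)$ labeled examples. Our main result says how much of this table of similarities must be read.

**Theorem 1** *There is $\gamma_0=\gamma_0(\eta)>0$ such that for all $n\ge1$, $0<\gamma\le\gamma_0$, $0<\tau\le1/16$ and $0\le\epsilon\le\eta/256$,*
$$Q=\tilde\Theta\Big(\frac{1+n\gamma^2+n\epsilon^3}{\tau\gamma^4}\Big),\qquad Q_{\rm hinge}=\tilde\Theta\Big(\frac{1+n\gamma^2}{\tau\gamma^4}\Big).$$

In particular, up to logarithmic factors, $\min(\gamma^{-2},\epsilon^{-3})$ similarity functions cost no more than one. Theorem 1 combines Theorems 2 and 3 below.

## 3 Lower Bounds for Multiple Similarity Functions

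The main idea is that a few margin violations can make a good function look like a useless one. They can cancel its average correlation with the label, and logarithmically many higher odd moments as well.

**Theorem 2** *In the range of Theorem 1, for an absolute constant $c>0$,*
$$Q\ge\frac{c}{\tau\gamma^4}\Big(1+n\gamma^2+\frac{n\epsilon^3}{\log^6(1/\gamma)}\Big),\qquad Q_{\rm hinge}\ge\frac{c(1+n\gamma^2)}{\tau\gamma^4}.$$
*This holds even if labels are deterministic, all $K_i$ are symmetric, and one of the $K_i$ is itself good.*

We prepare the proof with two lemmas. The first constructs the distribution of margins.

**Lemma 1** *Let $D\ge1$ be an integer, $0<\epsilon\le1$ and $\mu=8\gamma D/\epsilon$. There are finitely supported distributions $\nu_0,\nu_1$ on $[-\mu,\mu]$ with the same first $D$ moments and with second moment at most $\epsilon\mu^2$, such that $\nu_0$ is symmetric and $\nu_1(\{2\gamma\})\ge1-\epsilon/2$.*

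**Proof:** Let $p$ be an odd polynomial of degree at most $D$, bounded by $1$ on $[-\mu,\mu]$. Bernstein's inequality states that $|p'(t)|\le D/\sqrt{\mu^2-t^2}$. Hence $|p(2\gamma)|\le4\gamma D/\mu=\epsilon/2$.

Let $o(t)$ be the vector of odd powers of $t$ up to degree $D$. By the separating hyperplane theorem, $-(2/\epsilon)o(2\gamma)$ lies in the convex hull of the symmetric compact set $o([-\mu,\mu])$. It therefore equals $\int o\,d\lambda$ for a finitely supported distribution $\lambda$. Put
$$\nu_1=\frac{\delta_{2\gamma}+(\epsilon/2)\lambda}{1+\epsilon/2}.$$
Its odd moments vanish up to degree $D$, and its second moment is at most $4\gamma^2+\epsilon\mu^2/2\le\epsilon\mu^2$. Let $\nu_0$ be its symmetrization. ∎

A *$\nu$-block* is a random sign matrix generated as follows. Each row $x$ draws $\theta_x\sim\nu$ and each column $y$ draws a uniform sign $s_y$, all independently. The entries $z_{xy}$ are then independent with means $\theta_xs_y$. The next lemma shows that matching moments make blocks hard to tell apart. Its bound depends on the second moment of $\nu$, which reflects the fact that an algorithm cannot steer its queries toward the rare rows with large $|\theta_x|$.

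**Lemma 2** *Let $\nu_0,\nu_1$ be finitely supported on $[-\mu,\mu]$, with the same first $D\ge1$ moments and with second moments at most $v$. Suppose $4\mu^2D^3\le1$. An algorithm that adaptively reads $q$ entries distinguishes a $\nu_0$-block from a $\nu_1$-block with advantage $O(qv\mu^2D^2+q^22^{-D})$.*

**Proof:** We may assume that the algorithm is deterministic and never repeats a query. Since rows are exchangeable, we may also assume that it uses only rows $1,\dots,q$. Let $r_x$ count its queries in row $x$, and put
$$W=\sum_xr_x\theta_x^2,\qquad W_0=\frac1{64\mu^2D^2}.$$
We show that while $W\le W_0$, little is learned about any $\theta_x$ even given all the others. We then interpolate between $\nu_0$ and $\nu_1$.

*Columns.* Fix $\theta\in[-\mu,\mu]^q$. Given $\theta$ and the transcript, the signs $s_y$ are independent. Let $M_y$ be their conditional means and $V=\sum_yM_y^2$. An answer $z$ at $(x,y)$ changes $M_y$ to $(M_y+z\theta_x)/(1+z\theta_xM_y)$. The change $\Delta$ has conditional mean zero and $|\Delta|\le2|\theta_x|$. Since $V$ changes by $2M_y\Delta+\Delta^2$, Hoeffding's lemma shows that $e^{V-12W}$ is a supermartingale. Thus
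$$\Pr\nolimits_\theta[V>12W+D]\le e^{-D}.\tag{1}$$

*Rows.* Fix a row $x$, and let $M_y^x$ be $M_y$ computed with $\theta_x$ replaced by $0$. For each $y$ queried in row $x$, put $c_y=z_{xy}M_y^x$. The likelihood ratio of the transcript under $\theta_x=t$ against $\theta_x=0$ is
$$p_x(t)=\prod_y(1+tc_y).$$
Let $A=\sum c_y$ and $B=\sum c_y^2$. Call $x$ *regular* if $\mu|A|\le1$ and $B\le(\mu D)^{-2}$. Regularity is a function of the transcript and the other coordinates of $\theta$. We claim that
$$\Pr\nolimits_\theta[W\le W_0\text{ and }x\text{ is not regular}]\le\delta:=16e^{-D}.\tag{2}$$

First, $|M_y-M_y^x|\le2|\theta_x|$, so $B\le2V+8W$. If $W\le W_0$ and the event in (1) does not occur, then $B\le32W_0+2D\le(\mu D)^{-2}$.

Next, recall that $e^{a-a^2}\le1+a\le e^a$ for $|a|\le1/2$, and note that $D\mu\le1/2$. When $B\le(\mu D)^{-2}$ and $\mu|A|>1$, it follows that
$$p_x(\theta_x)\le e^{\mu|A|}\le e^{1-D}e^{D\mu|A|}\le e^{2-D}\big(p_x(D\mu)+p_x(-D\mu)\big).$$
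Likelihood ratios have mean one under $\theta_x=0$. So these transcripts have probability at most $2e^{2-D}$ under $\theta$, which proves (2).

For regular $x$ we have
$$e^{-2}\le p_x(t)\le e\qquad(-\mu\le t\le\mu).\tag{3}$$
For complex $|t|\le2\mu$ we also have $|p_x(t)|\le\exp(|t||A|+|t|^2B/2)\le e^4$. By Cauchy's estimates, the terms of $p_x$ of degree above $D$ total at most $e^42^{-D}$ in absolute value on $[-\mu,\mu]$. Therefore
$$\Big|\int p_x\,d(\nu_1-\nu_0)\Big|\le2e^42^{-D}.\tag{4}$$

*Interpolation.* Let $f$ be the indicator that the algorithm accepts, and let $\chi=[1-W/W_0]_+$. Write $\mathbf E_u$ for expectation when the rows are drawn from $(1-u)\nu_0+u\nu_1$, and $\mathbf E_u^x$ for the same with $\theta_x$ set to $0$. Differentiating the product measure gives
$$\frac d{du}\mathbf E_u[f\chi]=\sum_x\mathbf E^x_u\Big[f\int p_x(t)\,\chi|_{\theta_x=t}\;d(\nu_1-\nu_0)(t)\Big].$$
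By (2), the cases in which $x$ is not regular contribute at most $2\delta$ in absolute value to the $x$th term. Changing $\theta_x$ from $0$ to $t$ changes $\chi$ by at most $r_xt^2/W_0$. So for regular $x$, (3) and (4) bound the integral by $2e^42^{-D}+2evr_x/W_0$. Also, (3) gives $\mathbf E_u^x[r_x\mathbf 1_{x\text{ regular}}]\le e^2\mathbf E_u[r_x]$. Summing over $x$ and integrating over $u$,
$$|\mathbf E_0[f\chi]-\mathbf E_1[f\chi]|=O(q2^{-D}+qv/W_0).\tag{5}$$

It remains to remove $\chi$. Let $x_j$ be the row of the $j$th query, and let $W^{(j)}$ be the value of $W$ just before it. Then
$$1-\chi\le\frac1{W_0}\sum_j\theta_{x_j}^2\mathbf 1[W^{(j)}\le W_0].$$
Apply (2) and (3) to the first $j-1$ queries, whose answers determine $x_j$. If $x_j$ is regular, the law of $\theta_{x_j}$ given these answers and the other coordinates has density at most $e^3$ with respect to $\nu_0$. Hence each summand has mean at most $e^3v+\mu^2q\delta$. As $\mu^2/W_0\le4$, we get $\mathbf E_0[1-\chi]=O(qv/W_0+q^2\delta)$.

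Finally, $\mathbf E_0f-\mathbf E_1f$ is at most $\mathbf E_0[1-\chi]$ plus the quantity in (5). The same argument applies to $1-f$. ∎

**Proof of Theorem 2:** All our instances have the following form. The marginal is uniform on $X_0\cup Y$, where $|X_0|=|Y|=N$ and $N\to\infty$ with the learner fixed. Points of $Y$ are positive, and points of $X_0$ receive independent uniform labels, which are then fixed. Each $K_i$ is symmetric, equal to $0$ on $X_0\times X_0$ and to $1$ on $Y\times Y$. On $X_0\times Y$ it is a random sign matrix. We always take $R\subseteq Y$, so points of $Y$ have margin $1$.

Suppose the instance is good with probability $1-o(1)$. A successful learner then errs on a random test point $x^*\in X_0$ with probability at most $0.9\cdot0.2+0.1+o(1)$. The test point occurs in the training data with probability $o(1)$. Fix the points drawn, the learner's coins, and all labels except $\sigma=\ell(x^*)$. For some such choice we obtain a deterministic algorithm that guesses $\sigma$ with error at most $0.3$, using at most $Q$ distinct queries. Its transcript laws $P_+,P_-$ under $\sigma=\pm1$ satisfy
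$$\mathrm{TV}(P_+,P_-)\ge0.4.\tag{6}$$

*The terms involving $n$.* Split $Y$ into $b=\lfloor1/(5\tau)\rfloor$ equal groups. For each function and each group, let the matrix $\ell(x)K_i(x,y)$ be an independent block. One of these $nb$ blocks, chosen uniformly, is a $\nu_1$-block. The rest are $\nu_0$-blocks, where $\nu_0$ is symmetric and $\nu_1(\{2\gamma\})\ge1-\epsilon/2$.

Let $R$ consist of the columns of the chosen block with $s_y=1$. With probability $1-o(1)$ it has mass at least $\tau$, and by Hoeffding's inequality every $x\in X_0$ has margin $\theta_x\pm o(1)$. The function containing this block is therefore $(\epsilon,\gamma,\tau)$-good with probability $1-o(1)$.

Suppose that $q$ queries distinguish the two kinds of block with advantage at most $0.1$. Let $P_\varnothing$ be the transcript law when all blocks are $\nu_0$-blocks. It does not depend on $\sigma$, because $\nu_0$ is symmetric. Condition on $\sigma$ and on the chosen block. By simulating the other blocks and halting before query $q+1$ to the chosen one, we see that the transcript law is within
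$$0.1+P_\varnothing[\text{that block receives more than }q\text{ queries}]$$
of $P_\varnothing$ in total variation. Averaging over the block gives $\mathrm{TV}(P_\sigma,P_\varnothing)\le0.1+Q/(qnb)$. By (6),
$$Q\ge qnb/10.\tag{7}$$

First take $\nu_0=\delta_0$ and $\nu_1=\delta_{2\gamma}$. Even given the column signs, each query contributes at most $4\gamma^2$ to the Kullback–Leibler divergence. By Pinsker's inequality we may take $q=\lfloor1/(200\gamma^2)\rfloor$, and (7) gives $Q=\Omega(n/(\tau\gamma^2))$.

This also covers the term in $\epsilon$ unless $\epsilon^3\ge\gamma^2$. In that case use Lemma 1 with $D=\lceil10\log_2(1/\gamma)\rceil$. Then $\mu\le8\gamma^{1/3}D$, so for small $\gamma$ Lemma 2 applies with $v=\epsilon\mu^2$. Take
$$q=\Big\lfloor\frac{c'}{\epsilon\mu^4D^2}\Big\rfloor=\Theta\Big(\frac{\epsilon^3}{\gamma^4D^6}\Big)$$
for a small constant $c'$. Since $q^22^{-D}\le\gamma^2$, the advantage is at most $0.1$, and (7) gives the required term.

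*The term independent of $n$.* Let all $K_i$ be equal, and put $\pi=4\tau$ and $\kappa=2\gamma$. Independently let each $s_y$ be $1$ or $-1$ with probability $\pi$ each, and $0$ otherwise. Let the entries be independent with means $\kappa\ell(x)s_y$. With $R=\{y:s_y=1\}$, the function is $(0,\gamma,\tau)$-good with probability $1-o(1)$.

Let $P_0$ be the transcript law when row $x^*$ is replaced by uniform signs, and let $M_y$ be the posterior mean of $s_y$ under $P_0$. Then $P_\sigma/P_0=\prod_y(1+\sigma\kappa K(x^*,y)M_y)$, where the product is over the queried entries of row $x^*$. By Pinsker's inequality,
$$\mathrm{TV}(P_+,P_-)^2\le\mathrm{KL}(P_0\|P_+)+\mathrm{KL}(P_0\|P_-)\le2\kappa^2\sum_y\mathbf E_{P_0}M_y^2.$$

Fix $y$, let $r_y$ count the queries in column $y$, and let $F_s$ be $P_0$ conditioned on $s_y=s$. Then $M_y=\pi(F_1-F_{-1})/P_0$. Summing over transcripts, and bounding squared Hellinger distance by divergence,
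$$\mathbf E_{P_0}M_y^2\le\pi\sum\frac{(F_1-F_{-1})^2}{F_1+F_{-1}}\le4\pi\sum_{s=\pm1}\sum\big(\sqrt{F_s}-\sqrt{F_0}\big)^2\le4\pi\sum_{s=\pm1}\mathrm{KL}(F_0\|F_s).$$
Each divergence is at most $\kappa^2\mathbf E_{F_0}r_y$ by the chain rule, and $F_0\le2P_0$. So (6) gives $0.16\le32\pi\kappa^4Q$, that is, $Q=\Omega(1/(\tau\gamma^4))$.

The two constructions without violations have zero hinge loss, so they also bound $Q_{\rm hinge}$. ∎

Matching the moments of two priors is a standard device in statistics [5]. Derivative bounds for polynomials were used in [9] to limit particular methods for learning with margin violations. A fourth power of the accuracy also appears in lower bounds for non-adaptive eigenvalue estimation [14]. What our setting requires, and Lemma 2 supplies, is an adaptive bound that gains a factor $1/\epsilon$ from the rarity of the violating rows.

## 4 Learning with Fewer Evaluations

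We now show that the examples above are the worst possible, up to logarithmic factors.

**Theorem 3** *In the range of Theorem 1, there is a learner as in Definition 2 of cost $\tilde O((1+n\gamma^2+n\epsilon^3)/(\tau\gamma^4))$. For goodness in hinge loss there is one of cost $\tilde O((1+n\gamma^2)/(\tau\gamma^4))$ that runs in polynomial time. Both use $\tilde O(1/\gamma^2)$ labeled and $\tilde O(1/(\tau\gamma^2))$ unlabeled examples.*

The learner is a booster. If the good combination correlates with the labels under the current weights, a bandit rule finds a useful function and landmark. If the violations cancel this correlation, then the tails of the vote are themselves predictive, with the sign reversed. We detect this by reading all $n$ functions on a small part of the table. The next two lemmas ensure that neither search pays for the $n$ functions anew in each round.

The bandit rule maintains numbers $u_1,\dots,u_n$, initially all equal to $n$. Each trial uses index $i$ with probability $1/u_i$. After a success with index $i$, the rule halves $u_i$. It then adds a common nonnegative number to all coordinates to restore $\sum_i1/u_i=1$.

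**Lemma 3** *Fix a probability vector $\alpha$. Suppose that in every trial, given the past, the success probabilities $p_i$ of the indices satisfy $\sum_i\alpha_ip_i\ge p$. If the process stops after at most $T$ successes, the expected number of trials is at most $3(n+T)/p$.*

**Proof:** Put $b_i=\alpha_i/2+1/(2n)$ and $\Psi=\sum_i(b_iu_i-\ln u_i)$. Initially $\Psi=n-n\ln n$, and always $\Psi\ge\sum_i(1+\ln b_i)\ge n-n\ln(2n)$. Halving $u_i$ changes $\Psi$ by $\ln2-b_iu_i/2$. The common addition cannot increase $\Psi$, since along it the derivative is $1-\sum_i1/u_i\le0$. So the sum of $b_iu_i/2$ over all successes is at most $(n+T)\ln2$. Each trial adds $\sum_ip_ib_i/2\ge p/4$ to this sum in expectation. ∎

On $\mathbb R^m$ we use the inner product $\langle u,v\rangle=\frac1m\sum_ju_jv_j$ and its norm. Call a sequence $\omega_0,\dots,\omega_T\in[0,1]^m$ *slow* if there are $\Phi_t\in[0,1]$ with $\|\omega_t-\omega_s\|^2\le\Phi_t-\Phi_s$ for all $s\le t$.

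**Lemma 4** *Let $H$ be a finite indexed family of unknown vectors in $[-1,1]^m$, where reading row $j$ reveals $h_j$ for all $h\in H$. Let $0<c\le p\le1$. Suppose a slow sequence $\omega_0,\dots,\omega_T$ arrives online, possibly depending on earlier outputs. There is a procedure that, with probability $1-\delta$, at every time $t$ either*

1. *returns $h\in H$ with $\|h\|^2\le4p$ and $\langle\omega_t,h\rangle\ge c/2$, or*
2. *correctly reports that no $h\in H$ has $\|h\|^2\le p$ and $\langle\omega_t,h\rangle\ge c$.*

*The expected total number of rows read is $O(pc^{-2}\log^3(2T)\log(2T|H|/\delta))$.*

**Proof:** First *screen* $H$ at level $p$: read $O(p^{-1}\log(2|H|/\delta))$ random rows, and keep the vectors with empirical mean square at most $2p$. By Chernoff bounds, with probability $1-\delta/2$ this keeps every $h$ with $\|h\|^2\le p$ and none with $\|h\|^2>4p$.

Put $\xi_0=\omega_0$ and $\xi_t=\omega_t-\omega_{t-2^k}$, where $2^k$ is the largest power of two dividing $t$. Each $\omega_t$ is a sum of at most $L=\lfloor\log_2T\rfloor+2$ of $\xi_0,\dots,\xi_t$. The time intervals belonging to a given $k$ are disjoint, so $\sum_t\|\xi_t\|^2\le L$.

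When $\xi=\xi_t$ arrives, read each row $j$ independently with probability $\pi_j=\min(1,\rho\xi_j^2/m)$, where $\rho=256pL^2/c^2$. The sum of $\xi_jh_j/(m\pi_j)$ over the rows read has mean $\langle\xi,h\rangle$ and variance at most $\|h\|^2/\rho$. For a kept $h$, its error is thus at most $c/(4L)$ with probability at least $3/4$. Take the median of $M=O(\log(2T|H|/\delta))$ repetitions.

The randomness is fresh for each $\xi_t$, so with probability $1-\delta/2$ all medians are this accurate. Adding them estimates every $\langle\omega_t,h\rangle$ within $c/4$. Return any kept $h$ whose estimate is at least $3c/4$, if there is one. The expected number of rows read after screening is at most $M\rho\,\mathbf E\sum_t\|\xi_t\|^2\le M\rho L$. ∎

**Proof of Theorem 3:** We begin with margin violations. We may assume $\epsilon\ge\gamma$, since raising $\epsilon$ to $\gamma$ changes the claimed bound by a constant factor. Let $\mu$ be the power of two in $(\eta\gamma/(128\epsilon),\,\eta\gamma/(64\epsilon)]$. Then $2\gamma\le\mu<1$. Let $\sum_i\alpha_iK_i$ be good, with vote $g$ as in Definition 1.

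*The data.* Draw $m\ge\gamma^{-2}$ labeled examples, called rows, where $m=\tilde O(\gamma^{-2})$ is fixed at the end. The *mass* of a set of rows is its size divided by $m$. For a function $f$, write $\bar f=(\ell_jf(x_j))_j$. The *violators*, the rows with $\bar g_j<\gamma$, have mass at most $2\epsilon$, except with probability $e^{-\epsilon m/3}$.

For each $a\in\{\gamma\}\cup\{\mu/2,\mu,\dots,1\}$, put $k_a=\lceil16a^{-2}\ln m\rceil$ and draw a pool $S_a$ of $\lceil2k_a/\tau\rceil$ unlabeled points. A *feature* over $S_a$ is a function $\pm K_i(\cdot,x')$ with $x'\in S_a$. Let $\mathcal F_a$ be the set of averages of $k_a$ such features, so that $\ln|\mathcal F_a|=\tilde O(a^{-2})$.

Except with probability $e^{-k_a/4}$, the pool contains $k_a$ representative points. Take the first $k_a$, sign them by their labels, and give them independent indices drawn from $\alpha$. This defines $g_a\in\mathcal F_a$. Let $g^*$ be defined like $g_\gamma$, but with the indices averaged over $\alpha$. By Hoeffding's inequality, except with probability $O(1/m)$ per pool, every row satisfies
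$$|g_a(x_j)-g(x_j)|\le a/2,\qquad|g^*(x_j)-g(x_j)|\le\gamma/2.\tag{8}$$
We assume these events. We also follow the run only up to its first inaccurate estimate, and account for such failures at the end.

*Removing large votes.* The *rule* of $f\in\mathcal F_{\mu/2}$ covers the points with $|f|>\mu/4$ and predicts $\operatorname{sign}f$ there. By (8), the rule of $g_{\mu/2}$ errs only on violators. Screen the error indicators of all rules at level $2\epsilon$. This keeps the rule of $g_{\mu/2}$, and every kept rule errs on mass at most $8\epsilon$.

We build a decision list from the kept rules. Let $A$ be the set of rows not yet covered, and put $p_0=256\epsilon/\eta$. Run one stage for each $p=1,1/2,\dots$ with $p\ge p_0$. A stage applies Lemma 4 with $c=p/2$ to the coverage indicators, restricted to the set $A$ at the start of the stage. The weights are $\mathbf 1_A$, which form a slow sequence because $A$ shrinks. Each returned rule is appended to the list and evaluated on all rows, and $A$ is updated. The stage ends when no rule is returned.

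By induction, the rule of $g_{\mu/2}$ covers mass at most $p$ of $A$ before stage $p$, and less than $p/2$ after it. So by (8), at the end,
$$\{j\in A:|g(x_j)|>\mu/2\}\text{ has mass at most }p_0.\tag{9}$$
Each rule removes mass at least $p_0/4$. The list therefore has at most $4/p_0$ rules, errs on mass at most $\eta/8$, and uses $\tilde O(1/(\epsilon\mu^2))=\tilde O(\epsilon/\gamma^2)$ features. From now on all vectors are set to zero outside $A$.

*Weak hypotheses.* Let $\psi_a(t)=\operatorname{sign}(t)[|t|-a]_+$. For each of the $J=\log_2(1/\mu)$ scales $a=\mu,2\mu,\dots,1/2$, let $H_a$ consist of the functions
$$\frac{\psi_{2a}(f')-\psi_a(f)}{3a}\qquad(f\in\mathcal F_a,\ f'\in\mathcal F_{2a}),$$
clipped to $[-1,1]$. Let $h_a$ be the member given by $g_a$ and $g_{2a}$. By (8), clipping does not affect $h_a$ on any row, and $h_a(x_j)=0$ unless $|g(x_j)|>\mu/2$. Hence $\|\bar h_a\|^2\le p_0$ by (9). Since $\psi_1(g_1)=0$, telescoping gives $\sum_a3a\bar h_a=-\psi_\mu(\bar g_\mu)$.

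Consider $\bar g-\psi_\mu(\bar g_\mu)$ on a row of $A$. If $\bar g_\mu>\mu$, it is at least $\mu/2\ge\gamma$. If $|\bar g_\mu|\le\mu$, it equals $\bar g$, which is at least $-3\mu/2$. If $\bar g_\mu<-\mu$, it is at least $-3\mu/2$ and the row is a violator. Thus it is at least $\gamma$ on non-violators and at least $\gamma-2\mu$ on violators. For every $\omega\in[0,1]^A$ with $\langle\omega,\mathbf 1\rangle>\eta/4$, we obtain
$$\langle\omega,\bar g^*\rangle+\sum_a3a\langle\omega,\bar h_a\rangle\ge\frac\gamma2\langle\omega,\mathbf 1\rangle-4\epsilon\mu\ge\frac{\eta\gamma}{16}.$$
With $\beta=\eta\gamma/64$ and $c_a=\eta\gamma/(96aJ)\le p_0$, it follows that
$$\langle\omega,\bar g^*\rangle\ge2\beta\quad\text{or}\quad\langle\omega,\bar h_a\rangle\ge c_a\text{ for some }a.\tag{10}$$

*Boosting.* Let $\omega_t$ be the point of $[0,1]^A$ closest to $\mathbf 1_A$, subject to $\langle\omega,\bar h\rangle\le0$ for the $t$ hypotheses chosen so far. The feasible sets are convex and nested, and contain $0$. By the Pythagorean inequality for projections, the sequence is slow with $\Phi_t=\|\mathbf 1_A-\omega_t\|^2$. By Cauchy–Schwarz, choosing $h$ with positive *edge* $\langle\omega_t,\bar h\rangle$ raises $\Phi$ by at least $\langle\omega_t,\bar h\rangle^2/\|\bar h\|^2$.

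We stop when $\langle\omega_t,\mathbf 1\rangle\le\eta/4$. The Lagrange multipliers then give a linear combination $F$ of the chosen hypotheses such that, on $A$, $\omega_t$ is $1-\bar F$ clipped to $[0,1]$. Rows of $A$ misclassified by $\operatorname{sign}F$ have weight one. So the decision list followed by $\operatorname{sign}F$, which we output, has training error at most $3\eta/8$.

To choose hypotheses, run one copy of Lemma 4 for each $H_a$ throughout boosting, with parameters $p_0$ and $c_a$. If some copy returns a hypothesis, choose it. It uses $\tilde O(a^{-2})$ features and raises $\Phi$ by at least $c_a^2/(16p_0)=\tilde\Omega(\gamma^2a^{-2})$.

Otherwise the first alternative of (10) holds, and we repeat the following trial until it succeeds. Draw $i$ by the bandit rule, whose state persists across rounds. Draw a uniform point of $S_\gamma$ and a uniform sign, giving a feature $h$. Draw $U$ uniformly from $[0,1]$, and fail if $U<\beta^2$. Otherwise estimate the edge of $h$ from $\lceil32\ln(2/\delta)/U\rceil$ random rows; the estimate is within $\sqrt U/4$ with probability $1-\delta$. Succeed, and choose $h$, if the estimate is at least $3\sqrt U/4$.

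A chosen feature has edge at least $\beta/2$, and so raises $\Phi$ by $\Omega(\gamma^2)$. A feature of edge $c$ passes with probability at least $([c]_+^2-\beta^2)/2$. The points defining $g^*$ form at least a $\tau/3$ fraction of $S_\gamma$. With their correct signs and $i\sim\alpha$, their mean edge is at least $2\beta$. By Jensen's inequality, Lemma 3 applies with
$$p=\frac\tau3\cdot\frac12\cdot\frac{3\beta^2}2=\frac{\tau\beta^2}4.$$

*The cost.* Every round raises $\Phi$ by $\tilde\Omega(\gamma^2)$ per feature used. So there are $T=\tilde O(\gamma^{-2})$ rounds, and the classifier uses $\tilde O(\gamma^{-2})$ features. With $\delta=(\tau\gamma/n)^{10}$ throughout, the expected costs are as follows.

- Evaluating the chosen features on all rows and on a test point costs $\tilde O(\gamma^{-4})$.
- A trial costs $O(\log(1/\delta)\log(1/\beta))$ in expectation. By Lemma 3, all trials together cost $\tilde O((n+\gamma^{-2})/(\tau\gamma^2))$.
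- The initial screening and each stage of the decision list read $\tilde O(\mu^{-2}/\epsilon)$ rows, and the search in $H_a$ reads $\tilde O(p_0a^{-2}/c_a^2)$ rows. Both bounds are $\tilde O(\epsilon/\gamma^2)$. Reading a row costs $\tilde O(n/(\tau\mu^2))=\tilde O(n\epsilon^2/(\tau\gamma^2))$, so the total is $\tilde O(n\epsilon^3/(\tau\gamma^4))$.

We abort if the number of rounds or features exceeds its bound, or if the number of trials or evaluations exceeds $100$ times its expected bound. By Markov's inequality and a union bound, for small $\gamma$ the probability of bad data, an inaccurate estimate or an abort is at most $1/20$.

*Generalization.* Given the pools, the output is described by $\tilde O(\gamma^{-2})$ features, their grouping into rules and hypotheses, and a halfspace in at most $T$ dimensions. The growth function $\Pi$ of this class satisfies $\ln\Pi(2m)\le\gamma^{-2}\operatorname{polylog}(nm/(\tau\gamma))$. By the relative Vapnik–Chervonenkis inequality [15], the probability that some member has training error at most $\eta/2$ and true error above $\eta$ is at most $4\Pi(2m)e^{-\eta m/16}$. Some $m=\tilde O(\gamma^{-2})$ makes this at most $1/20$.

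*Hinge loss.* We may take $\epsilon=\eta/256$. The loss of $g$ is bounded by $2/\gamma$, so by Chebyshev's inequality its empirical mean is at most $2\epsilon$, except with probability $O(\gamma)$. Let $A$ contain all rows. Whenever $\langle\omega,\mathbf 1\rangle>\eta/4$,
$$\langle\omega,\bar g^*\rangle\ge\frac\gamma2\langle\omega,\mathbf 1\rangle-2\epsilon\gamma\ge2\beta.$$
So the first alternative of (10) always holds. We can omit the decision list and the classes $H_a$, and with them the third cost above. What remains is sampling, the bandit update and convex quadratic programming, which take polynomial time. ∎

Several ingredients come from earlier work. Busa-Fekete and Kégl [4] proposed adversarial bandits for choosing where a booster searches, and kernels are sampled adaptively in [1]. Lemma 3 is a variant of the log-barrier method [11], and our booster is totally corrective in the sense of [16]. Lemma 4 combines sampling from differences of iterates [6] with the dyadic decomposition used in [10].

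The closest general-purpose methods are the sublinear solvers of [8, 12], which read $\tilde O((\text{rows}+\text{columns})/\gamma^2)$ entries. On the table of [3] this is still $\tilde O(n/(\tau\gamma^4))$. The saving in Theorem 3 uses a fact that is lost once the problem is reduced to $L_1$ margins, namely that the same weights $\alpha$ serve every representative landmark.

## 5 Open Questions and Discussion

For labeled examples, [3] contrasts its multiplicative penalty in $n$ with the additive penalty of [13]. For evaluations, Theorem 1 shows that both kinds of penalty occur within one model, and that the mass of margin violations decides between them. The hard functions in Theorem 2 are indefinite, so that theorem makes no claim about families of kernels.

With margin violations, our learner searches classes of size $\exp(\tilde O(1+\epsilon^2/\gamma^2))$. When $\epsilon\le\eta\gamma/512$ this is unnecessary, since the hinge loss is then at most $\eta/256$. Violations remain free in evaluations until $\epsilon\approx\gamma^{2/3}$. How much running time is needed to attain the optimal number of evaluations between these two thresholds?

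Finally, we have fixed the target error, kept it a constant factor above $\epsilon$, and made no attempt to optimize logarithms. The cost of reaching error arbitrarily close to $\epsilon$ with multiple similarity functions remains open. So does the cost in the multi-task setting suggested in [3], where related tasks might share the work of ruling out useless functions.
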